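# Stabilization Threshold, up to Logarithmic Factors, for Autoregressive Systems with Independently Drifting Parameters

Claude

*Autonomous unpublished manuscript*

This paper determines, up to logarithmic factors, how much parameter drift feedback can overcome in an autoregressive system with $n$ outputs and arbitrary order $p$. The outputs are measured exactly, and each equation has its own input with known gain. The coefficients are independent Gauss–Markov processes, each with its own known intensity and correlation time. The answer is given by one explicit index $\Lambda$. If $\Lambda<c/\ln^2(3np)$, a probing control keeps the state bounded in probability. If $\Lambda>C\ln^{5/2}(3np)$, the state grows exponentially with probability one under every causal control. Here $c$ and $C$ are absolute constants.

Yatsenko [1] divides the Parametric Uncertainties (PUs) of a Linear Dynamic System (LDS) into two types. Irreducible PUs are white noises. Reducible PUs are unknown constants, and he proposes to design the control from a prediction of the information that will be gained about them. Drifting parameters lie between these types: they can be identified, but the estimates become obsolete. In closed loop, estimation errors enlarge the state, and the enlarged state amplifies subsequent errors. The first question is therefore whether any control can keep the state bounded.

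For white parameters, mean-square stabilizability is described by the uncertainty threshold principle [2,3]. The Gaussian model with drifting coefficients goes back to Åström and Wittenmark [4]. Meyn and Caines [5] treated the scalar first-order plant, where the mean-square condition is that the parameter innovation has variance below one. For higher orders, stabilization is known when the variation is sufficiently small [6,7]. Necessary and sufficient conditions exist for parameters that jump between finitely many values [8,9], and an exponential start-up cost is known for constant parameters [10]. No nearly necessary condition seems to have been published for Gaussian drift in higher-order plants.

The purpose of this paper is to give such a condition. Its simplest form concerns random-walk coefficients. Add the *standard deviations* of the increments over all lags that connect one output to another. Then $\Lambda$ is the spectral radius of the resulting $n\times n$ matrix. For white parameters the corresponding matrix is made of *variances*. Standard deviations already appear in the theory of tracking slow drift with prescribed regressors [11]. Here the regressors are generated by an arbitrary controller, and there is no passage to a slow-drift limit.

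Two ideas are used. For necessity, the optimal predictor, whose weights depend on the whole trajectory, is approximated by one of a small family of causal predictors. For sufficiency, the control makes the outputs white, with an amplitude that first rises quickly and then bends slowly downward. This permits the coefficients at long lags to be learned before they become dangerous.

The first part introduces the model and the index. The second bounds the prediction error from both sides. The last part derives the two control theorems and gives examples.

## Definitions

### *Linear Dynamic Systems*

The state $x(k)$ has $np$ components $x_e(k)=y_b(k-l)$, indexed by pairs $e=(b,l)$ with $1\le b\le n$ and $0\le l<p$. The outputs obey

$$y_i(k+1)=\sum_e\big(\bar\theta_{ie}+\theta_{ie}(k)\big)x_e(k)+u_i(k)+w_i(k),\qquad i=1,\dots,n. \tag{1}$$

This is an LDS with a block companion matrix, $np$ states and $n$ inputs. The nominal coefficients $\bar\theta_{ie}$ and the initial state are known and arbitrary. The noises $w_i(k)$ are independent centered Gaussian variables with known variances $Q_i>0$.

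Expectation is denoted by $M\{\cdot\}$ and spectral radius by $\rho$. We put $L=\ln(3np)$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

*Definition 1.* A control is *admissible* if $u(k)$ is a measurable function of the outputs up to time $k$ and of random numbers independent of the plant. The outputs up to time $k$ and the inputs up to time $k-1$ generate the $\sigma$-field $\mathcal F_k$.

*Definition 2.* The system is *stabilizable in probability* if some admissible control gives

$$\lim_{R\to\infty}\ \sup_k P\{|x(k)|>R\}=0 .$$

No bound on the input is imposed.

### *Models of PUs*

The uncertain coefficients are mutually independent, are independent of $w$, and satisfy

$$\theta_{ie}(k)=a_{ie}\theta_{ie}(k-1)+\sigma_{ie}\xi_{ie}(k). \tag{2}$$

Here $\xi_{ie}$ is standard Gaussian white noise, and $a_{ie}\in[0,1]$ and $\sigma_{ie}\ge0$ are known. If $a_{ie}<1$, the process is stationary. If $a_{ie}=1$, its initial value is centered Gaussian with any known finite variance, and is independent of later innovations.

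The case $a=0$ is an irreducible PU. The case $a=1$, $\sigma=0$ is a reducible PU. The case $a=1$, $\sigma>0$ is a random walk. All types may occur in one system.

*Definition 3.* The *correlation time* of a coefficient is $\tau_{ie}=1/(1-a_{ie}^2)\in[1,\infty]$.

We shall use the elementary bound

$$a_{ie}^{\,t}\ge 1/2\qquad\text{for integers } 0\le t\le\tau_{ie}-1. \tag{3}$$

### *Uncertainty Index*

*Definition 4.* The *load* of a coefficient at signal level $t\ge 0$ is

$$h_{ie}(t)=\min\{\sigma_{ie}t,\ \tau_{ie}\sigma_{ie}^2t^2\},$$

with $h_{ie}(t)=\sigma_{ie}t$ when $\tau_{ie}=\infty$.

The load is a predicted information rate. If $t\theta(k)$ is observed in unit white noise, the steady Kalman innovation variance $z\ge1$ satisfies $(z-1)(z-a^2)=z\sigma^2t^2$. For $\sigma t\le1$, the information rate $\frac12\ln z$ is therefore within absolute factors of $h(t)$.

*Definition 5.* The *uncertainty index* $\Lambda$ is the infimum of all $\lambda>0$ for which there are scales $d_1,\dots,d_n>0$ with

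$$\sum_{e=(b,l)}h_{ie}\Big(\frac{d_b}{\lambda d_i}\Big)\le1,\qquad i=1,\dots,n. \tag{4}$$

If all $a_{ie}=1$, the Collatz–Wielandt formula gives

$$\Lambda=\rho(S),\qquad S_{ib}=\sum_l\sigma_{i,(b,l)}. \tag{5}$$

If all $a_{ie}=0$, it gives $\Lambda^2=\rho\big(\big[\sum_l\sigma_{i,(b,l)}^2\big]\big)$.

## Data Processing in LDS with Drifting PUs

### *Prediction of Outputs*

At time $k$ the controller knows, for all $j<k$, the quantities

$$\eta_i(j)=\sum_e\theta_{ie}(j)x_e(j)+w_i(j).$$

By Bayes' formula, the posterior law of the coefficients is the prior multiplied by the Gaussian densities of these equations. The control rule contributes a factor that does not depend on the coefficients. Hence the posterior is Gaussian, the rows remain independent, and the posterior may be computed with the regressors $x(j)$ *frozen*, that is, treated as deterministic [4].

It follows that, given $\mathcal F_k$ and $u(k)$, the outputs $y_i(k+1)$ are independent Gaussian variables with variances

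$$s_i(k)^2=\min_{\alpha:\ \alpha_0=1}\operatorname{var}\Big\{\sum_{t=0}^k\alpha_t\eta_i(k-t)\Big\}\ \ge Q_i, \tag{6}$$

where the variance is computed with frozen regressors. Let $\Delta_{ie}(k)$ be the posterior standard deviation of $\theta_{ie}(k)$ given $\mathcal F_k$. The error of any linear estimate, computed with frozen regressors, gives an upper bound for $s_i(k)$ or $\Delta_{ie}(k)$.

### *Prediction Error under Arbitrary Controls*

We first show that a group of drifting coefficients forces a large prediction error. Fix an admissible control, a time $k\ge2np$ and a row $i$, whose index is omitted. Let $E$ be a set of $m$ indices $e$ with $\sigma_e>0$. Let $J$ be an integer with

$$1\le J\le\max\{1,m/L\},\qquad J\le\tau_e\quad(e\in E). \tag{7}$$

Write $s=s_i(k)$. For $e=(b,l)$, write $s_e=s_b(k-l-1)$. This is the conditional standard deviation with which $x_e(k)$ was generated.

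Let $\alpha$ attain the minimum in (6). The coefficient of $\xi_e(k-j)$ in the prediction error is

$$f_e(j)=\sigma_e\sum_{t=0}^j\alpha_ta_e^{\,j-t}x_e(k-t).$$

Thus $\sum_{j<J}\sum_{e\in E}f_e(j)^2\le s^2$. Fix $j<J$ for which the inner sum is at most $s^2/J$, and put $z_{e,t}=a_e^{-t}\sigma_ex_e(k-t)$ for $t<J$. From (3) and the identity $f_e(t)-a_ef_e(t-1)=\alpha_t\sigma_ex_e(k-t)$ we obtain

$$|z_{e,0}|\le s,\qquad|\alpha_tz_{e,t}|\le4s,\qquad\sum_{e\in E}\Big(z_{e,0}+\sum_{t=1}^j\alpha_tz_{e,t}\Big)^2\le\frac{4s^2}J. \tag{8}$$

The weights $\alpha_t$ may depend on all outputs up to time $k$. We now remove this dependence.

Order $E$ by decreasing lag, breaking ties arbitrarily. This is the order in which the variables $x_e(k)$ appear. A *label* consists of elements $e_0,\dots,e_{J-1}\in E\cup\{\infty\}$ and integers $N_1,\dots,N_{J-1}$ with $|N_t|\le5m^6$. There are at most $(2m)^{7J}$ labels. For each label define the residuals

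$$R_e=z_{e,0}+\mathbf 1\{e>e_0\}\sum_{t\ge1:\ e_t\le e}\frac{N_t\,|z_{e_0,0}|}{m^4\,z_{e_t,t}}\;z_{e,t},$$

where terms with zero denominator are omitted.

Reveal the inputs and outputs chronologically, one output coordinate at a time. For a fixed label, $R_e-z_{e,0}$ is known before $x_e(k)$ appears. So $R_e$ is conditionally Gaussian with standard deviation $\sigma_es_e$. A Gaussian variable $Z$ with unit variance and any mean satisfies $M\{|Z|^{-1/2}\}\le3$. Successive conditioning shows that

$$W=\sum_{\text{labels}}\ \prod_{e\in E}\Big|\frac{R_e}{\sigma_es_e}\Big|^{-1/2}\quad\text{satisfies}\quad M\{W\mid\mathcal F_{k-p}\}\le3^m(2m)^{7J}\le\exp(9m). \tag{9}$$

The last step uses $J\ln(2m)\le m$, which follows from (7).

On every trajectory, one label has small residuals. Let $e_0$ be the first $e$ with $|z_{e,0}|\ge s/m^2$. For $1\le t\le j$, let $e_t$ be the first $e$ with $|\alpha_tz_{e,t}|\ge s/m^2$. Use $\infty$ when there is no such index or when $t>j$. When $e_0$ and $e_t$ are finite, let $N_t$ be the integer nearest to $m^4\alpha_tz_{e_t,t}/|z_{e_0,0}|$. Otherwise put $N_t=0$.

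By (8), this is a valid label, and $|z_{e,t}/z_{e_t,t}|\le4m^2$ whenever $e_t$ is finite. For $e>e_0$, each term included in $R_e$ therefore differs from $\alpha_tz_{e,t}$ by at most $2s/m^2$. Each omitted term with $t\le j$ is smaller than $s/m^2$. For $e<e_0$ we have $|R_e|<s/m^2$. Since $J\le m$, it follows that

$$\sum_{e\ne e_0}R_e^2\le\frac{17s^2}J,\qquad\text{and}\qquad|R_{e_0}|\le s\ \text{ if } e_0\ne\infty.$$

Divide $R_{e_0}$ by $\sqrt J$ and apply the arithmetic–geometric mean inequality. As $J^{1/(2m)}\le2$, this gives $\prod_e|R_e|^{1/m}\le Cs/\sqrt{Jm}$. The term of this label in (9) is at most $W$. Put $\zeta=\frac2m(\ln W-9m)_+$ and apply Markov's inequality to (9). We have proved the following.

**Lemma 1.** *Under (7), for every admissible control and every $k\ge 2np$,*

$$\ln s_i(k)\ge\frac12\ln(Jm)+\frac1m\sum_{e=(b,l)\in E}\ln\big(\sigma_{ie}\,s_b(k-l-1)\big)-C-\zeta,$$

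*where $\zeta\ge0$ is $\mathcal F_k$-measurable and $P\{\zeta>t\mid\mathcal F_{k-p}\}\le\exp(-t/2)$ for $t\ge0$.*

### *Prediction Error under Random Probing*

Next we show that white outputs with a slowly bending amplitude permit accurate prediction. Put

$$U=C_0np,\qquad H=\ln U,\qquad K=C_1H^2 .$$

The absolute constant $C_1$ is chosen large first. The absolute integer $C_0$ is then chosen large, so that in particular $Knp+p\le U^2$. Thus $H$ is within an absolute factor of $L$. Suppose that

$$\sum_eh_{ie}(1/\lambda)\le1\quad(i=1,\dots,n),\qquad0<\lambda\le c_1/H^2, \tag{10}$$

where the small absolute constant $c_1$ is chosen last. Then $\sigma_{ie}\le\lambda\le1$. Put $r_0=\max_i\sqrt{Q_i}/\lambda$.

*Definition 6.* A deterministic sequence $r(j)\ge r_0$, $k-U^2\le j\le k$, is a *regular envelope* if its slopes $\ln(r(j+1)/r(j))$ are at least $-1/p$, and consecutive slopes differ by at most $U^{-4}$.

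Suppose that $k>U^2$ and $y(j)=r(j)g(j)$ on this interval, where $r$ is regular and the $g(j)$ are independent standard Gaussian vectors. Fix a row and omit its index. For $e=(b,l)$, put $g_e(j)=g_b(j-l)$ and $\kappa_e=r(k-l)/r(k)\le3$. Let $T$ be the largest power of two not exceeding $Knp$. For $k-T\le j\le k$, regularity gives

$$\frac{\eta(j)}{r(j)}=\sum_e\kappa_e\theta_e(j)\,\omega_{je}\,g_e(j)+\frac{w(j)}{r(j)}, \tag{11}$$

with deterministic weights $\omega_{je}\in[1/2,2]$ and $\omega_{ke}=1$.

*Division of the coefficients.* Let $T_e$ be the largest power of two not exceeding $K\min\{\lambda/\sigma_e,\,np\}$. Call $e$ *tracked* if $\tau_e\ge T_e$, and *tolerated* otherwise. A tracked coefficient with $\lambda/\sigma_e\le np$ has $\tau_e\ge\lambda/\sigma_e$, so that $h_e(1/\lambda)=\sigma_e/\lambda$. Therefore

$$\sum_{e\text{ tracked}}\frac1{T_e}\le\frac4K. \tag{12}$$

For a tracked $e$, divide the times $k-T,\dots,k-1$ into blocks of length $T_e$. On a block that starts at $j_0$, write

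$$\theta_e(j)=a_e^{\,j-j_0}\theta_e(j_0)+\varrho_e(j).$$

Use the formula of the last block also at $j=k$. For a tolerated $e$, put $\varrho_e=\theta_e$.

Let $m_e=\min\{T_e,\tau_e\}$. In both cases $\operatorname{var}\varrho_e(j)\le\sigma_e^2m_e$, and the covariance matrix of $\varrho_e$ on $k-T,\dots,k-1$ has norm at most $4\sigma_e^2m_e^2$. For a tracked coefficient, this follows by taking the trace on each of the independent blocks. For a tolerated one, it follows from the bound $\sigma_e^2/(1-a_e)^2$ on the spectral density. By (10),

$$\sigma_em_e\le K\lambda,\qquad\sum_e\sigma_e^2m_e\le K\lambda^2 . \tag{13}$$

The $T$ observations (11) with $j<k$ now take the form

$$\Psi\vartheta+B\nu+\big(w(j)/r(j)\big)_j ,$$

where, with the regressors frozen, $\nu$ is a standard Gaussian vector. The matrices are as follows.

- $\Psi$ has one column for each tracked $e$ and each of its blocks. On that block the entries are $\omega_{je}a_e^{\,j-j_0}g_e(j)/\chi$, and elsewhere they are zero. The constant $\chi$ makes the expected squared length of the column equal to one. By (3), $\chi^2\ge T_e/16$. The corresponding component of $\vartheta$ is $\chi\kappa_e\theta_e(j_0)$.
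- $B$ is the horizontal concatenation of the matrices $\operatorname{diag}_j(\omega_{je}g_e(j))\,D_e$, where $D_e$ is the square root of the covariance matrix of $\kappa_e\varrho_e$.

*Norm of $B$.* We use the Gaussian series inequality [12, Theorem 4.1.1]. Let $Y$ be an $m_1\times m_2$ matrix with jointly Gaussian centered entries, and let $v=\max\{\|M\{YY^T\}\|,\|M\{Y^TY\}\|\}$. Then

$$M\|Y\|\le\sqrt{2v\ln(m_1+m_2)},\qquad P\{\|Y\|\ge t\}\le(m_1+m_2)\exp(-t^2/2v). \tag{14}$$

All dimensions below are at most $U^6$.

The variables $g_e(j)$ are independent for fixed $j$ and different $e$. They are also independent for fixed $e$ and different $j$. So $M\{BB^T\}$ is diagonal and $M\{B^TB\}$ is block diagonal. By (13), both have norm at most $CK^2\lambda^2$. Hence, outside an event of probability $U^{-20}$,

$$\|B\|\le CK\lambda\sqrt H. \tag{15}$$

*Smallest singular value of $\Psi$.* We use decoupling, as is customary for random convolution matrices [13], and iterate (14) in the manner of [14]. Write $\Psi=\sum_\alpha g_\alpha A_\alpha$, where $g_\alpha$ runs over the distinct variables $g_b(t)$. The matrices $A_\alpha$ have disjoint supports. Each contains at most one nonzero entry for each $e$. With $\delta=256/K$, the independence just noted and (12) give

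$$\sum_\alpha A_\alpha^TA_\alpha=I,\qquad\sum_\alpha A_\alpha A_\alpha^T\le\delta I,\qquad\|A_\alpha\|_F^2\le\delta, \tag{16}$$

where $\|\cdot\|_F$ is the Frobenius norm.

Let $\Psi'$ be an independent copy of $\Psi$. Jensen's inequality and a rotation of the pair $(\Psi,\Psi')$ by $45^\circ$ give

$$M\|\Psi^T\Psi-I\|\le2M\|\Psi^T\Psi'\|.$$

Given $\Psi$, the parameter $v$ of $\Psi^T\Psi'$ is at most $\max\{\delta\|\Psi\|^2,\|\Gamma\|^2\}$. Here $\Gamma$ is the horizontal concatenation of the matrices $A_\alpha^T\Psi$. By (16), $M\{\Gamma\Gamma^T\}\le\delta I$.

For a block vector $f=(f_\alpha)$ and coordinate vectors $\epsilon_t$, Bessel's inequality gives

$$
\begin{aligned}
M|\Gamma f|^2&=\sum_t\sum_\beta\Big\langle A_\beta,\sum_\alpha A_\alpha\epsilon_tf_\alpha^T\Big\rangle_F^2
\le\delta\sum_t\Big\|\sum_\alpha A_\alpha\epsilon_tf_\alpha^T\Big\|_F^2\\
&=\delta\sum_{t'}\Big\|\sum_\alpha(f_\alpha)_{t'}A_\alpha\Big\|_F^2\le\delta^2|f|^2 .
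\end{aligned}
$$

So (14) yields $M\|\Gamma\|\le C\sqrt{\delta H}$ and $M\|\Psi\|\le C\sqrt H$. A further application yields

$$M\|\Psi^T\Psi-I\|\le CH\sqrt\delta\le1/4$$

for large $C_1$. The smallest singular value of $\Psi$ thus has expectation at least $3/4$. By (16), it is a $\sqrt\delta$-Lipschitz function of the $g_\alpha$. Gaussian concentration shows that it is at least $1/2$, except with probability $\exp(-1/(32\delta))\le U^{-20}$. If no coefficient is tracked, this step is not needed.

*The estimate.* On these events, the least squares estimate of $\vartheta$ has an error covariance of norm at most $4(\|B\|^2+\lambda^2)\le CK^2\lambda^2H$. Estimate each tracked $\theta_e(k)$ from its last block, and each tolerated one by zero. By (12) and (13), for any numbers $|t_e|\le1$, the error in $\sum_et_e\kappa_e\theta_e(k)$ has standard deviation at most

$$CK\lambda\sqrt H\cdot K^{-1/2}+C\lambda\sqrt K\le C\lambda\sqrt{KH}.$$

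Except with probability $U^{-20}$, all $|g_e(k)|\le C\sqrt H$. Then (11) gives $s_i(k)\le C\lambda H\sqrt K\,r(k)$. Taking a single nonzero $t_e$ gives $\kappa_e\Delta_{ie}(k)\le C\lambda\sqrt{KH}$. Choose $c_1$ small and take a union bound over the rows. This proves the following.

**Lemma 2.** *Assume (10), and fix $k>U^2$ and a regular envelope. There is an event of probability at least $1-U^{-19}$, determined by the $g(j)$ on the interval, with the following property. On this event, if $y(j)=r(j)g(j)$ on the interval, then for all $i$ and $e=(b,l)$*

$$s_i(k)\le r(k)/3,\qquad\Delta_{ie}(k)\le r(k)/r(k-l),$$

*whatever the earlier trajectory was.*

## Stochastic Control for LDS with Drifting PUs

### *Divergence of LDS with a Large Index*

Let $\Lambda>0$. We first obtain critical scales by a standard argument of nonlinear Perron–Frobenius theory [15]. For $d\ge0$, put

$$\Phi_i(d)=\inf\Big\{s>0:\ \sum_{e=(b,l)}h_{ie}(d_b/s)\le1\Big\}.$$

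This map is continuous. Brouwer's theorem on the unit simplex gives positive vectors $d^\varepsilon$ with $\Phi(d^\varepsilon)+\varepsilon\mathbf 1=\lambda_\varepsilon d^\varepsilon$. By (4), $\lambda_\varepsilon\ge\Lambda$. A subsequential limit as $\varepsilon\to0$ gives a nonzero $d\ge0$ with $\Phi(d)=\lambda d$ and $\lambda\ge\Lambda$.

Fix a row with $d_i>0$, and put

$$t_e=\frac{\sigma_{ie}d_b}{\lambda d_i},\qquad q_e=h_{ie}\Big(\frac{d_b}{\lambda d_i}\Big).$$

Then $\sum_eq_e=1$. Discard the indices with $q_e=0$. The remaining ones have $d_b>0$. With $J_e=\min\{1/q_e,\tau_{ie}\}\ge1$, Definition 4 gives $t_e^2=q_e/J_e$.

Divide the indices into classes according to the pair

$$\big(\lfloor\log_2(1/q_e)\rfloor,\ \lfloor\log_2J_e\rfloor\big).$$

Under the distribution $q$, each of these two nonnegative integers has mean at most $\log_2(np)$. A nonnegative integer variable with mean $\mu$ has entropy at most $1+\ln(1+\mu)$. The class masses $q(E)$ therefore satisfy

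$$-\sum_Eq(E)\ln q(E)\le2\ln L+C. \tag{17}$$

If all $a_{ie}=1$, the two integers coincide, and $2\ln L$ may be replaced by $\ln L$.

Consider a class $E$ of size $m$ whose second integer is $v$. The choice $J=\max\{1,\min(2^v,\lfloor m/L\rfloor)\}$ satisfies (7). For every $e\in E$,

$$m\ge\frac{q(E)}{2q_e},\qquad J\ge\frac{q(E)J_e}{4L},\qquad\text{so that}\qquad Jm\,t_e^2\ge\frac{q(E)^2}{8L}.$$

Apply Lemma 1 to each class, and average with weights $q(E)$. Write $X_i(k)=\ln(s_i(k)/d_i)$, and put $\tilde q_{ie}=q(E)/|E|$ for $e\in E$. By (17),

$$X_i(k)\ge\ln\frac{\Lambda}{CL^{5/2}}+\sum_{e=(b,l)}\tilde q_{ie}X_b(k-l-1)-\zeta_i(k). \tag{18}$$

Here $\zeta_i(k)$ is $\mathcal F_k$-measurable. Given $\mathcal F_{k-p}$, its mean is at most $2$ and its second moment is at most $8$. The martingale strong law, applied in each residue class modulo $p$, shows that its time averages have upper limit at most $2$ almost surely.

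The matrix $\big[\sum_l\tilde q_{i,(b,l)}\big]$ is stochastic on the support of $d$. Let $\pi$ be a stationary distribution of this matrix, and put

$$V(k)=\sum_i\pi_i\sum_{e=(b,l)}\tilde q_{ie}\sum_{j=k-l}^kX_b(j).$$

Stationarity of $\pi$ gives

$$V(k)-V(k-1)=\sum_i\pi_i\Big(X_i(k)-\sum_e\tilde q_{ie}X_b(k-l-1)\Big).$$

By (18), with a larger $C$, we get $\liminf_kV(k)/k\ge\ln\big(\Lambda/(CL^{5/2})\big)$ almost surely.

If $V(k)>0$, some $X_b(j)$ with $k-p<j\le k$ is at least $V(k)/p$. The corresponding output $y_b(j+1)$ is a component of $x(k+1)$. Conditional normality gives $P\{|y_b(j+1)|\le s_b(j)/j^2\}\le1/j^2$. By the Borel–Cantelli lemma, these events occur only finitely often. This proves the first main result.

**Theorem 1.** *There is an absolute constant $C$ such that, if the system (1)–(2) has $\Lambda>CL^{5/2}$, then under every admissible control*

$$\liminf_{k\to\infty}\frac1k\ln|x(k)|\ \ge\ \frac1p\ln\frac{\Lambda}{CL^{5/2}}>0\qquad\text{almost surely.}$$

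*If all $a_{ie}=1$, the exponent $5/2$ may be replaced by $3/2$.*

### *Stabilizing Control for LDS with a Small Index*

Let $\Lambda<c_1/H^2$. Choose $\lambda<c_1/H^2$ and $d$ satisfying (4), and replace $y_i$ by $y_i/d_i$. Then (10) holds.

*The control.* Given a target amplitude $r(k+1)$, the input $u_i(k)$ cancels the conditional mean of the other terms in (1). It also adds independent centered Gaussian noise of variance $(r(k+1)^2-s_i(k)^2)_+$. Thus

$$y_i(k+1)=\max\{s_i(k),r(k+1)\}\,g_i(k+1), \tag{19}$$

where $g(k+1)$ is a standard Gaussian vector independent of $\mathcal F_k$.

The amplitudes are planned in epochs of $U^7$ steps. At the start $t$ of an epoch, the state of knowledge and the size of the state are measured by

$$\gamma=\min\big\{\gamma'\ge0:\ \Delta_{i,(b,l)}(t)\le\exp(\gamma'(l+1))\ \text{for all } i,b,l\big\},\qquad z=\ln\max\{r_0,|x(t)|_\infty\}.$$

Put $\mu=\gamma+10H$. Define $r(j)$ for $t-p<j\le t+U^7$ by the slopes

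$$\ln\frac{r(j+1)}{r(j)}=\max\Big\{-\frac1p,\ \ \mu-\frac{(j-t-U^2)_+}{U^4}\Big\}. \tag{20}$$

Take the smallest overall factor for which $r(j)\ge r_0$ everywhere and $r(j)\ge|y(j)|_\infty$ for $j\le t$. Primes will denote the values of $\gamma$ and $z$ at the start of the next epoch.

*An arbitrary epoch.* Measurements only reduce the posterior variance, and one step of drift adds at most $1$ to it. So throughout the epoch

$$\Delta_{i,(b,l)}(k)\le U^7\exp(\gamma(l+1)). \tag{21}$$

In particular, $s_i(k)\le\exp(p\mu)\max\{r_0,|x(k)|_\infty\}$. The minimal choice of the envelope gives $\ln r(j)\le z+2U^7\mu$.

Let $Y$ be the sum of $(\ln|g(k)|_\infty-H)_+$ over $t<k\le t+U^7$. From (19) and (21), at all times of the epoch,

$$\ln\max\{r_0,|x(k)|_\infty\}\le z+U^9\Big(\frac\gamma{10H}+1\Big)+Y,\qquad\gamma'\le\gamma+10H. \tag{22}$$

*A successful epoch.* Call the epoch *successful* if $|g(k)|_\infty\le U$ for $t<k\le t+U^7$, and the event of Lemma 2 holds for $t+U^2<k\le t+U^7$. Given $\mathcal F_t$, the envelope is deterministic and regular. The conditional probability of failure is therefore at most $\varepsilon=U^{-10}$.

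In a successful epoch, $y(k)=r(k)g(k)$ for all $t<k\le t+U^7$. To see this by induction, it suffices to check that $s_i(k)\le r(k+1)$. For $k\le t+U^2$, we have $|y_b(k-l)|\le Ur(k)\exp(-\mu l)$. So (21) gives

$$s_i(k)\le\big(np\,U^8\exp(\gamma)+1\big)r(k)\le r(k+1).$$

For later $k$, Lemma 2 gives $s_i(k)\le r(k)/3\le r(k+1)$.

The last $p$ slopes in (20) are at most $(\gamma-10H)_+$. Hence the second inequality of Lemma 2 gives

$$\gamma'\le(\gamma-10H)_+. \tag{23}$$

Suppose in addition that $\gamma=0$. The slope then reaches $-1/p$ within $U^5$ steps. For $t-p<j\le t$,

$$\ln\frac{r(t+U^7)}{r(j)}\le10H(p+U^5)-\frac{U^7-U^5}p\le-U^6 .$$

Since $\ln r$ is concave, its minimum is attained at the end of the epoch. The minimal choice of the envelope gives $r(t+U^7)\le\max\{r_0,\exp(z-U^6)\}$. Also $|x(t+U^7)|_\infty\le3Ur(t+U^7)$. Therefore

$$z'\le\max\{z_*,z-1\},\qquad z_*=\ln(3Ur_0). \tag{24}$$

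*The sequence of epochs.* Number the epochs by $\nu$. With auxiliary randomization, the failure indicators are dominated by independent Bernoulli variables $I_\nu$ of mean $\varepsilon$. By (22) and (23), $\gamma_\nu\le10HZ_\nu$, where

$$Z_{\nu+1}=(Z_\nu+2I_\nu-1)_+,\qquad Z_0=\lceil\gamma_0/(10H)\rceil .$$

The stationary law of this reflected walk is geometric, with mean at most $2\varepsilon$. The walk coincides with a stationary copy driven by the same $I_\nu$ after an almost surely finite time.

Use (24) when $Z_\nu=I_\nu=0$, and (22) otherwise. In both cases $z_{\nu+1}\le\max\{z_*,z_\nu+D_\nu\}$, where

$$D_\nu=\Big(3U^9Z_\nu-\frac13\Big)+\Big(3U^9I_\nu-\frac13\Big)+\Big(Y_\nu-\frac13\Big).$$

As in Loynes' argument for queues [16], iteration gives

$$z_\nu\le\max\{z_*,z_0\}+\max_{0\le j\le\nu}\big(D_j+\dots+D_{\nu-1}\big).$$

Replacing $Z$ by its stationary copy changes all these sums by at most one finite random variable. After this replacement, each of the three parts of $D_\nu$ is a stationary ergodic sequence, with negative mean when $C_0$ is large. By the ergodic theorem, the supremum of the backward partial sums of each part is finite, and its law does not depend on $\nu$.

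Hence $z_\nu$ is bounded in probability. Inequality (22) extends this to the times inside the epochs. This proves the second main result.

**Theorem 2.** *There is an absolute constant $c>0$ such that every system (1)–(2) with $\Lambda<c/L^2$ is stabilizable in probability. The control (19)–(20), applied in the scales given by (4), stabilizes it.*

### *Correlated PUs and Examples*

Suppose that the coefficients form a Gaussian random walk with any Gaussian initial law. Let the increments have a general covariance tensor $\beta$, in the sense of [1]. Let $\beta^0$ be its diagonal part, and form $S$ from $\beta^0$ by (5).

A controller can simulate an additional independent parameter process and add its product with $x(k)$ to the input. So every output law achievable with larger covariances is also achievable with smaller ones. Comparing with the diagonal tensors $\kappa^{2}\beta^0$ and $\kappa^{-2}\beta^0$, with respectively large and zero initial variances, gives the following.

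**Corollary.** *Suppose that $\kappa^{-2}\beta^0\le\beta\le\kappa^2\beta^0$ as quadratic forms. If $\rho(S)<c/(\kappa L^2)$, the system is stabilizable in probability. If $\rho(S)>C\kappa L^{3/2}$, it diverges exponentially almost surely under every admissible control.*

Some restriction on correlations is needed. Take $n=2$, $p=1$, zero nominal coefficients and the uncertain matrix

$$\theta(k)\begin{pmatrix}1&-1\\1&-1\end{pmatrix},$$

with stationary $\theta$. With zero control, $y_1(k+1)-y_2(k+1)=w_1(k)-w_2(k)$. The state is therefore bounded in probability at every intensity of $\theta$.

*Scalar plant of order $p$.* For independent random-walk coefficients, $\Lambda=\sigma_0+\dots+\sigma_{p-1}$. If they all have the same intensity $\sigma$, the critical intensity satisfies

$$\frac c{p\ln^2(3p)}\le\sigma_{\rm crit}\le\frac{C\ln^{3/2}(3p)}p .$$

A controller that is told the previous coefficient values faces only a white PU. It achieves mean-square stability whenever $p\sigma^2<1$. Having to identify the coefficients thus costs a factor of at least $\sqrt p$, up to logarithms.

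*Equal variances and correlation times.* Suppose that all coefficients have stationary variance $v$ and correlation time $\tau$. Then

$$\Lambda=\sqrt{npv}\,\min\big\{1,\sqrt{np/\tau}\big\}.$$

The first factor is the index of a white PU with the same variance. Up to logarithms, correlation in time changes the threshold only when $\tau$ exceeds the number of coefficients in one equation.

## Conclusions

For autoregressive LDS with independent Gauss–Markov coefficients, known input gains and exactly measured outputs, the index $\Lambda$ decides stabilizability in probability up to a power of $\ln(3np)$. The index does not depend on the nominal dynamics, the additive noise levels or the initial variances of the constant and random-walk coefficients. The two branches of the load correspond to the two treatments of PUs in [1]: a coefficient is either identified or tolerated as noise.

The results do not determine whether the logarithmic factors are necessary. They also do not establish mean-square stability, or stabilization without probing.
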